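# Exponential Succinctness of Capabilities in Type PDL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Type PDL (τPDL) adds to Propositional Dynamic Logic (PDL) process terms specified by preconditions and effects, and statements about what agents can do. A capability for a compound program can be rewritten in terms of capabilities for its basic steps, but the rewriting duplicates subprograms. We prove that exponential growth of the syntax tree is unavoidable. We give formulas of length $16n+1$, over one atomic formula, three atomic programs and one agent, such that every equivalent formula without compound capabilities contains the atomic formula at least $2^n$ times. This number is attained. The same construction shows that PDL with Kleene plus is exponentially more succinct than PDL. For formulas without precondition-effect terms, both gaps become polynomial over well-founded models.

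## 1 Introduction

Propositional Dynamic Logic [FL79] describes the results of executing regular programs. Hartonas [Har13, Har14] extended it to τPDL, where $\varphi\Rightarrow\psi$ designates a process by its precondition and effect, and $\mathcal C_\imath A$ says that agent $\imath$ is able to execute $A$. Kritsimallis and Refanidis [KR19] gave an ExpTime tableau algorithm for the system without its backwards operator.

Their algorithm decomposes the capability statements of compound programs during the construction of the tableau. Its complexity is stated for an unusual size measure, taken from [Har13], in which $\|AB\|=1+2\|A\|+\|B\|$ and $\|A^*\|=1+2\|A\|$. Up to a constant factor, this size bounds the length of the formula obtained by decomposing all capabilities in advance. It can be exponential in the length of the input. We ask whether a better translation could remove compound capabilities at polynomial cost, so that they could be treated as abbreviations.

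We show that there is no such translation (Theorem 4.5). Each level of nesting of a statement $\mathcal C_\imath(\chi?a)^*$ can force an exact doubling. The proof applies equally to Kleene plus, which is usually regarded as shorthand for $AA^*$, so it also gives a result about PDL itself.

We then determine some limits of this phenomenon for formulas without $\Rightarrow$ (Theorem 5.3). Capabilities of star-free programs can be removed at polynomial cost. Over well-founded models, so can all compound capabilities and Kleene plus. In particular, no argument that uses only finite trees can prove our lower bound.

Exponential succinctness gaps are known for branching-time logics [Wil99, AI03] and for extensions of basic modal logic [Lut06, FHIK13]. The closest work is by Berkholz, Kuske and Schwarz [BKS24], continued by Pfau [Pfa26]. They show that bi-implication makes modal logic exponentially more succinct, whereas a connective can be eliminated at polynomial cost if any chosen argument can be made to occur only once. Our upper bounds use this last idea. Our lower bound has a different cause, as it remains true when the target language has bi-implication.

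The corresponding operations on regular expressions are cheap. A capability statement concerns the prefixes of a program, and Gruber and Holzer [GH09] showed that prefix closure has at most quadratic cost. Kleene plus can be removed at polynomial cost by state elimination along separators, a technique of [EKSW05, GH08] that we use in Section 5. Abrahamson [Abr82] proved an $\Omega(n\log n)$ bound for removing one goto. The exponential gap proved here comes from nested tests. At each level it is an instance of the "loop and a half" of structured programming [Knu74].

Section 2 fixes the language and introduces flow graphs. In Section 3, we construct the structures on which short formulas fail, and in Section 4, we prove the lower bound. Section 5 contains the polynomial translations, and Section 6 lists open questions.

## 2 Type PDL and Preliminaries

### 2.1 Syntax and Semantics

We follow [KR19], except that we mark tests with "?" and take the truth constants as primitive:

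$$\varphi := p\mid \mathtt{tt}\mid\mathtt{ff}\mid\neg\varphi\mid\forall A.\varphi\mid\mathcal C_\imath A,\qquad A:=a\mid\varphi?\mid\varphi\Rightarrow\varphi\mid AA\mid A+A\mid A^*.$$

Here $\forall A.\varphi$ is the box modality. The operators $\exists A$, $\to$, $\land$ and $\lor$ are abbreviations that use each argument once. The *length* of a formula or program is the number of nodes of its syntax tree. PDL is the fragment without $\mathcal C_\imath$ and $\Rightarrow$. Kleene plus $A^+$, which means $AA^*$, is allowed only where we say so.

The PDL operators have their usual relational meaning. We recall the remaining semantics from [KR19, Section 2]. The term $\Omega=\mathtt{tt}\Rightarrow\mathtt{tt}$ denotes a reflexive and transitive relation that contains every program. The term $\varphi\Rightarrow\psi$ denotes the largest definable relation that leads from $\varphi$-states only to $\psi$-states, and it is equivalent to $(\neg\varphi)?\,\Omega+\Omega\,\psi?$.

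Call atomic programs and terms $\varphi\Rightarrow\psi$ *basic*. Each agent has a relation $\imath(w)$ at each state $w$. For basic $A$, the formula $\mathcal C_\imath A$ holds at $w$ iff the relation of $A$ is included in $\imath(w)$. The *normality condition* requires $\imath(w)$ to be a union of relations of basic programs. For the other programs,

$$\mathcal C_\imath\varphi?\equiv\mathtt{tt},\quad \mathcal C_\imath(AB)\equiv\mathcal C_\imath A\land\forall A.\mathcal C_\imath B,\quad \mathcal C_\imath(A+B)\equiv\mathcal C_\imath A\land\mathcal C_\imath B,\quad \mathcal C_\imath A^*\equiv\forall A^*.\mathcal C_\imath A.\tag{1}$$

**Definition 2.1.** A τPDL formula is *flat* if all its capability statements concern basic programs or tests.

Rewriting by (1) uses each subprogram at most twice at each node. It therefore turns a formula of length $\ell$ into an equivalent flat formula of length $2^{O(\ell)}$. The same bound holds for replacing $A^+$ by $AA^*$.

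### 2.2 Flow Graphs

We use a standard translation of programs into automata.

**Definition 2.2.** The *flow graph* of a $\Rightarrow$-free program $A$ is obtained from one edge labelled $A$, from a vertex $\mathit{in}$ to a vertex $\mathit{out}$. An edge from $h_1$ to $h_2$ with a compound label is expanded as follows, until only atomic programs and tests remain:

- $B_1+B_2$ becomes two parallel edges.
- $B_1B_2$ becomes two consecutive edges through a new vertex.
- $B^*$ becomes a new vertex $h$, a loop at $h$ labelled $B$, and edges $h_1\to h\to h_2$ labelled $\mathtt{tt}?$.

A *run from* $(h,w)$, where $h$ is a vertex and $w$ a state, follows a walk from $h$ to $\mathit{out}$. On a test edge the state stays the same and must satisfy the test. On an atomic edge the run makes a *move* along a transition of that program. A *run from* $w$ is a run from $(\mathit{in},w)$.

The *graph of* $\forall A.\varphi$ is the flow graph of $A(\neg\varphi)?$. The formula fails at $w$ iff this graph has a run from $w$.

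**Lemma 2.3.** *If an edge $\zeta$ of a flow graph lies on a cycle, then there is a vertex $h$ with the following property. Every walk from $\mathit{in}$ to $\mathit{out}$ that uses $\zeta$ visits $h$ before the first traversal of $\zeta$, between any two traversals, and after the last one.*

*Proof.* Without the loops introduced for stars, a flow graph is acyclic. The edges arising from such a loop meet the rest of the graph only at the vertex of that loop. Hence $\zeta$ arises from at least one loop. Let $h$ be the vertex of the innermost one and $B$ its label. A walk can enter or leave the edges of $B$ only at $h$. Moreover, $\zeta$ lies on no cycle of the flow graph of $B$ itself, so a walk can return to $\zeta$ only through $h$. ∎

## 3 Hard Structures

### 3.1 Basic Definitions

In this section and in Subsections 4.1 and 4.2, a *formula* is a PDL formula in which arbitrary Boolean connectives are allowed as primitives. Atoms and constants have *depth* 0, and a Boolean compound has the maximum depth of its arguments. The depth of $\forall A.\varphi$ is one more than the maximum depth of $\varphi$ and the tests of $A$.

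Fix a number $D$. A formula is *$n$-short* if it has depth at most $D$ and fewer than $2^n$ occurrences of $p$. We study the formulas

$$F(\chi)=\exists\big((\chi?a)^*\chi?\big).q,\qquad \theta_0=p,\qquad \theta_{n+1}=\exists\big(e\,F(\forall c.\theta_n)?\big)^*.q .$$

The formula $\theta_n$ has depth $3n$ and $2^n$ occurrences of $p$.

Intuitively, the last test of $F(\chi)$ can be moved inside the loop if the run can escape to a state that signals that the loop has finished. Our structures have no cheap signal of this kind. The outer loop over $e$ prevents a formula from treating different kinds of states one at a time.

A *structure* is a finite Kripke model for the programs $a,c,e$ and the atoms $p,q$. Other programs are empty and other atoms are false. We write $T$ for the set of $q$-states and $S$ for its complement. A *hub* is a state of $S$ that has every state of $T$ as an $a$-successor. We write $v\preceq v'$ if, for each atomic program, every successor of $v$ is a successor of $v'$.

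**Definition 3.1.** A structure is *$n$-hard* if the following conditions hold.

- **(M1)** Every state has an $a$-successor and a $c$-successor. Each $a$-transition leads from $S$ to $T$ or from $T$ to $S$.
- **(M2)** There is $o\in S$ such that $v\xrightarrow{e}o\xrightarrow{e}v$ for every state $v$.
- **(M3)** Each target $u$ of a $c$-transition has a chosen *partner* $\bar u\preceq u$. Both are hubs, and $\theta_n$ holds at $u$ and fails at $\bar u$.
- **(M4)** No $n$-short formula distinguishes such a state $u$ from $\bar u$.

**Example 3.2.** Let $S=\{u,\bar u\}$ and $T=\{t\}$, with $p$ true only at $u$. Let $a$ be $(S\times T)\cup(T\times S)$, let $e$ relate all pairs, and let $c$ send every state to $u$. This structure is 0-hard, since $u$ and $\bar u$ have the same successors and differ only on $p$.

### 3.2 The Construction

Fix an $n$-hard structure $M$ with set of states $W$, and assume $3n\le D$. We define a structure $M'$, which will be shown to be $(n+1)$-hard.

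A *triple over* $v\in W$ is $y=(v,x,f)$ with $x\in\{0,1\}$ and $f\subseteq T$. It is *good* if $x=1$ and either $v\in T$ or $f$ contains an $a$-successor of $v$. Otherwise it is *bad*.

Let $P$ be twice the number of good triples over states of $S$, and let $L=DP+1$. Define $y_1,\dots,y_L$ by putting $(o,1,T)$ in the odd positions and listing all good triples over $S$ cyclically in the even positions. Any $P$ consecutive terms include every good triple over $S$.

**Definition 3.3.** The states of $M'$ are the pairs $(y,g)$, also written $(v,x,f,g)$, where $y$ is a triple and $g\in\{0,\dots,L,\infty\}$ is a *counter*. Such a state lies *over* $v$, has the same atoms as $v$, and is good or bad according to $y$. Put $[v]=(v,1,T,L)$. The transitions from $(v,x,f,g)$ are as follows.

- The $a$-successors are the states $(v',x',f',g')$ such that $v\xrightarrow{a}v'$, and $x'=0$ or $v'\in f$.
- For each $u$ with $v\xrightarrow{c}u$, the state $[u]$ is a $c$-successor. If $x=0$, so is $[\bar u]$.
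- The $e$-successors are the states $(y',g')$ over states $v'$ with $v\xrightarrow{e}v'$ for which at least one of these conditions holds:
  - **(e1)** $y'$ is bad;
  - **(e2)** $v'\in S$ and $g'=\infty$;
  - **(e3)** $g=0$;
  - **(e4)** $1\le g\le L$ and $(y',g')=(y_g,g-1)$.

Thus $f$ affects only the outgoing $a$-transitions, $x$ only the outgoing $c$-transitions, and $g$ only the outgoing $e$-transitions. Directly from the definition and (M3),

$$(v,1,\emptyset,g)\preceq(v,1,f,g)\preceq(v,0,f,g),\qquad (y,\infty)\preceq(y,g),\qquad [\bar u]\preceq[u].\tag{2}$$

We call the $n$-short formulas *light*, and the other formulas of depth at most $D$ *heavy*.

**Lemma 3.4.** *Let $w$ be a state of $M'$ over $v$.*

1. *A light formula holds at $w$ iff it holds at $v$ in $M$.*
2. *A subgraph of a flow graph with only light tests has a run from $(h,w)$ in $M'$ iff it has a run from $(h,v)$ in $M$.*

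*Proof.* We prove 2 assuming 1 for the tests of the graph. Both claims then follow by induction on formulas.

A run in $M$ lifts to $M'$. Lift an $a$-move or $e$-move with target $v'$ to a move with target $(v',0,T,\infty)$, and a $c$-move with target $u$ to a move with target $[u]$.

Conversely, project a run of $M'$ to first coordinates, with one change. When a $c$-move enters $[\bar u]$ on account of a transition to $u$ in $M$, use $u$ in place of $\bar u$ until the next move. The tests made there remain true by (M4), and the next move remains available because $\bar u\preceq u$. ∎

**Lemma 3.5.** *The structure $M'$ satisfies (M1)–(M3) for $n+1$, where the partner of a $c$-target $[v]$ is $(v,1,T,\infty)$.*

*Proof.* Condition (M1) is inherited from $M$. By (e1) and (e3), the state $(o,0,T,0)$ witnesses (M2). Every $c$-target is $[v]$ for a hub $v$. So it and its partner are hubs of $M'$, and they are related by $\preceq$ as required, by (2). It remains to evaluate $\theta_{n+1}$.

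First, $\theta_n$ holds at a state over $v$ iff it holds at $v$. This is clear for $n=0$. For $n>0$, the formula $\theta_n$ is built from $q$ and the light formula $\forall c.\theta_{n-1}$ using only $a$ and $e$. Transitions of these two programs both project and lift, so the claim follows from Lemma 3.4.

Hence $\forall c.\theta_n$ holds at $(v,x,f,g)$ iff $x=1$. By (M1) and the definition of the $a$-transitions, $F(\forall c.\theta_n)$ holds exactly at the good states.

From $[v]$ there is an $e$-path through $(y_L,L-1),\dots,(y_1,0)$ and then to a good state over $T$. The underlying transitions exist by (M2), since each has $o$ at one end. So $\theta_{n+1}$ holds at $[v]$. In contrast, every good $e$-successor of a state with counter $\infty$ lies over $S$ and has counter $\infty$. So $\theta_{n+1}$ fails at $(v,1,T,\infty)$. ∎

## 4 The Lower Bound

In this section, we prove (M4) for $M'$ and derive the succinctness results. Occurrences of $p$ are counted through one observation: an $(n+1)$-short formula cannot contain two disjoint heavy subformulas. Thus a Boolean compound in it has at most one heavy argument, and the graph of a box in it has at most one edge with a heavy test.

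### 4.1 Faithful Sets

**Definition 4.1.** The *probes* over $v\in S$ are the states $(v,x,f,L)$ in which $f$ contains an $a$-successor of $v$, together with $(v,1,\emptyset,L)$ if $v$ is a hub.

A set $Y$ of states of $M'$ is *faithful* if the states of $S$ can be marked *positive* or *negative* so that:

- each $c$-target $u$ of $M$ has the same mark as $\bar u$;
- over a positive state, the probes in $Y$ are exactly the good ones;
- over a negative state, the probes in $Y$ are exactly the bad ones.

The complement of a faithful set is faithful. A faithful set separates $(v,1,T,L)$ from $(v,0,T,L)$ for every $v\in S$.

**Lemma 4.2.** *No $(n+1)$-short formula defines a faithful set in $M'$.*

*Proof.* Let $\psi$ be a counterexample of minimum length. It is not an atom or a constant, since these are constant over each $v$.

Suppose that $\psi$ is a Boolean compound. Its light arguments are constant over each $v$, so it has exactly one heavy argument $\chi$. Over each $v\in S$, the formula $\psi$ is not constant, and hence agrees with $\chi$ or with $\neg\chi$. By (M4) and Lemma 3.4, the same alternative holds over $u$ and $\bar u$. Thus $\chi$ defines a faithful set, contrary to minimality.

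So $\psi$ is a box. Let $Y$ be the set of states from which its graph has a run. This set is faithful, and we fix the corresponding marks. By Lemma 3.4, the graph has exactly one edge $\zeta$ with a heavy test. Let $Z$ be the truth set of this test. We show that $Z$ agrees with $Y$ on all probes. This is a contradiction, as the tested formula is shorter than $\psi$.

We use the following property, in which "before the first move" covers the whole run if there is no move.

> (∗) Let $w\in Y$ and $w'\notin Y$ lie over the same state, with $w\preceq w'$. Then every run from $w$ traverses $\zeta$ before its first move, $w\in Z$, and $w'\notin Z$.

Indeed, suppose that some run from $w$ avoids $\zeta$ before its first move, or that $w'\in Z$. Replacing $w$ by $w'$ up to the first move then gives a run from $w'$, which is impossible. Since $w$ has a run, $w\in Z$ follows.

*Step 1.* Let $v$ be positive and let $f$ contain an $a$-successor of $v$. By (2), property (∗) applies to $w=(v,1,f,L)$ and $w'=(v,0,f,L)$. So $Z$ agrees with $Y$ on both.

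*Step 2.* Let $v$ be a negative hub. Property (∗) applies to $w=(v,1,\emptyset,L)$ and $w'=[v]$. So $Z$ agrees with $Y$ on both.

*Step 3.* By the first two steps, $Z$ agrees with $Y$ at $[v]$ for every hub $v$. Since $u$ and $\bar u$ have the same mark, $Z$ does not separate $[u]$ from $[\bar u]$. Neither does a light test, by (M4) and Lemma 3.4. As $[\bar u]\preceq[u]$, a run that enters $[\bar u]$ can continue along the same edges from $[u]$.

Now let $v$ be negative and let $f$ contain an $a$-successor of $v$. Put $w=(v,0,f,L)$ and $w'=(v,1,f,L)$. The only moves from $w$ that are unavailable at $w'$ lead to states $[\bar u]$ with $v\xrightarrow{c}u$, and these can be redirected to $[u]$. The conclusions of (∗) therefore hold for this pair too, and $Z$ agrees with $Y$ on both.

*Step 4.* The remaining probes have the form $w_0=(v,1,\emptyset,L)$ with $v$ a positive hub. We have $w_0\notin Y$. Suppose that $w_0\in Z$. Then every test of the graph that holds somewhere over $v$ holds at $w_0$.

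For each $t\in T$, take a run $\rho_t$ from the good probe $w_t=(v,1,\{t\},L)$. Since $w_0\notin Y$, this run makes a first move that is unavailable at $w_0$. This must be an $a$-move to some $z=(t,1,f',g')$. The state $z_t=(t,0,f',g')$ is an $a$-successor of $w_0$, and $z\preceq z_t$. Hence $\rho_t$ traverses $\zeta$ at $z$ before any further move. Otherwise, replacing $w_t$ and $z$ by $w_0$ and $z_t$ would give a run from $w_0$.

By Step 1, $\rho_t$ also traverses $\zeta$ before its first move. So $\zeta$ lies on a cycle. Let $h$ be the vertex given by Lemma 2.3, which does not depend on $t$.

The run $\rho_t$ visits $h$ between the last traversal of $\zeta$ before its first move and the first traversal after that move. This visit comes after the move. Otherwise we could delete the part of $\rho_t$ between its first visit to $h$ and this visit. The result would be a run from $w_t$ that avoids $\zeta$ before its first move, contrary to Step 1. Only light tests occur between the move and this visit. Therefore

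$$(h,z_t)\text{ can be reached from }(\mathit{in},w_0),\text{ for every }t\in T.\tag{3}$$

Now consider the last visit to $h$ in one of the runs $\rho_t$, and let its state lie over $d\in W$. By Lemma 2.3, the rest of that run avoids $\zeta$. Lemma 3.4, applied to the graph without $\zeta$, shows that

$$\text{there is a run from }(h,w)\text{ for every state }w\text{ over }d.\tag{4}$$

If $d\in T$, then (3) and (4) give $w_0\in Y$, a contradiction.

If $d\in S$, then exactly one of $(d,1,T,L)$ and $(d,0,T,L)$ is in $Y$. By Step 1 or Step 3, a run from that probe traverses $\zeta$ before moving. By Lemma 2.3, it first reaches $h$ through light tests alone. The other probe can follow the same edges to $h$, so it is in $Y$ by (4). This is again a contradiction.

Hence $w_0\notin Z$, and $Z$ agrees with $Y$ on all probes. ∎

### 4.2 The Counter

**Lemma 4.3.** *An $(n+1)$-short formula of depth at most $k$ has the same truth value at $(y,g)$ and $(y,\infty)$, for every triple $y$ and every $g$ with $kP\le g\le L$.*

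*Proof.* We use induction on the formula. Only a box of depth $k\ge1$ needs an argument. By the induction hypothesis, the tests of its graph do not distinguish between counters that are at least $(k-1)P$, including $\infty$.

There are a good triple $y^+$ and a bad triple $y^-$, over the same state of $S$, such that every test true at $(y^+,L)$ is true at $(y^-,L)$. If all tests are light, any such pair will do. Otherwise, the truth set of the unique heavy test is not faithful, by Lemma 4.2. So it omits a good probe or contains a bad probe. Pair that probe with one of the opposite kind over the same state.

By (2), a run from $(y,\infty)$ gives a run from $(y,g)$. Conversely, take a run from $(y,g)$. Let $w_0=(y,g)$, and let $w_i$ be its state after $i$ moves. Choose $1\le j\le P$ with $y_{g-j+1}=y^+$. Note that $g-j\ge(k-1)P$.

Suppose first that the first $j$ moves are $e$-moves satisfying (e4), and that another $e$-move follows. Then $w_j=(y^+,g-j)$. Replace the counters of $w_0,\dots,w_{j-1}$ by $\infty$, and replace $w_j$ by $(y^-,g-j)$. All tests made by the run remain true. The first $j-1$ moves are allowed by (e2), and the $j$th by (e1). The next move remains available, because outgoing $e$-transitions do not depend on $x$ or $f$. This gives a run from $(y,\infty)$.

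Otherwise, let $i\le j$ be largest such that the first $i$ moves are $e$-moves satisfying (e4). Replace the counters of $w_0,\dots,w_i$ by $\infty$. The tests remain true, and these $i$ moves are allowed by (e2). If an $a$-move or a $c$-move follows, it is unaffected. If an $e$-move follows, then $i<j$, so the old counter of $w_i$ is positive and the move does not satisfy (e4). It therefore satisfies (e1) or (e2), and it remains available. Again we obtain a run from $(y,\infty)$. ∎

**Corollary 4.4.** *If $3n\le D$, there is an $n$-hard structure.*

*Proof.* Start from Example 3.2 and iterate the construction. Lemma 3.5 gives (M1)–(M3). Since $L\ge DP$, Lemma 4.3 gives (M4). ∎

### 4.3 Succinctness

Let $\kappa_0=\lambda_0=p$ and

$$\kappa_{n+1}=\neg\forall\Big(e\,\big(\neg\,\mathcal C_\imath((\forall c.\kappa_n)?\,a)^*\big)?\Big)^*.\,\mathcal C_\imath a,$$

$$\lambda_{n+1}=\neg\forall\Big(e\,\big(\neg\forall((\forall c.\lambda_n)?\,a)^+.q\big)?\Big)^*.\,\neg q .$$

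The τPDL formula $\kappa_n$ has length $16n+1$. The formula $\lambda_n$ belongs to PDL with Kleene plus and has length $17n+1$.

**Theorem 4.5 (Succinctness).** *For every $n$, the following hold, even if the equivalent formulas may use arbitrary Boolean connectives and equivalence is required only over finite models.*

1. *The least number of occurrences of $p$ in a flat formula equivalent to $\kappa_n$ is $2^n$.*
2. *The least number of occurrences of $p$ in a PDL formula equivalent to $\lambda_n$ is $2^n$.*

*Consequently, eliminating compound capabilities from τPDL, or Kleene plus from PDL with plus, has worst-case output length $2^{\Theta(\ell)}$ on inputs of length at most $\ell$.*

*Proof.* By (1),

$$\neg\,\mathcal C_\imath(\chi?a)^*\equiv\exists\big((\chi?a)^*\chi?\big).\neg\,\mathcal C_\imath a.\tag{5}$$

This equivalence and $A^+=AA^*$ give translations with exactly $2^n$ occurrences. We turn to the lower bounds.

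For 2, consider a structure satisfying (M1). Both $F(\chi)$ and $\neg\forall(\chi?a)^+.q$ agree with $\chi$ on $T$, and with $\chi\land\exists a.\chi$ on $S$. Hence $\lambda_n$ agrees with $\theta_n$ there. Given an equivalent PDL formula $\psi$, choose $D$ at least $3n$ and at least the depth of $\psi$. In an $n$-hard structure, $\psi$ separates a $c$-target from its partner. By (M4), it has at least $2^n$ occurrences of $p$.

For 1, we expand any hard structure to a τPDL model. By (M2), the program $ee$ relates all pairs of states. Interpret $\varphi\Rightarrow\psi$ as $(\neg\varphi)?\,ee+ee\,\psi?$. This relation is definable, and it contains every relation that leads from $\varphi$-states only to $\psi$-states, as the semantics requires. Give every agent the full relation at the states of $S$ and the empty relation at the states of $T$. Normality holds because $\Omega$ is the full relation.

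In this model, for every agent $\jmath$:

- $\mathcal C_\jmath b$ agrees with $\neg q$ for $b\in\{a,c,e\}$;
- capabilities of other atomic programs and of tests are true;
- $\mathcal C_\jmath(\varphi\Rightarrow\psi)$ agrees with $q\to\forall ee.(\varphi\land\neg\psi)$.

By (5), $\kappa_n$ agrees with $\theta_n$. The replacements just described turn any flat formula into a PDL formula with the same truth set and no more occurrences of $p$. They do not depend on the hard structure chosen. So we can choose $D$ after making them, and conclude as for 2.

The final claim follows together with the upper bound of Subsection 2.1. ∎

## 5 Polynomial Translations

In this section, input formulas contain neither $\Rightarrow$ nor additional Boolean connectives. They may contain Kleene plus, with $\mathcal C_\imath A^+\equiv\mathcal C_\imath A^*$.

We extend flow graphs accordingly. An edge $h_1\to h_2$ labelled $B^+$ becomes an edge $h\to h'$ labelled $B$ between two new vertices, together with edges $h_1\to h$, $h'\to h$ and $h'\to h_2$ labelled $\mathtt{tt}?$.

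The *graph of* $\mathcal C_\imath A$ is the flow graph of $A$ with one new vertex, which takes over the role of $\mathit{out}$. For each edge with an atomic label $b$, we add an edge from its source to the new vertex, labelled $(\neg\mathcal C_\imath b)?$. By (1) and induction on $A$, the formula $\mathcal C_\imath A$ fails at $w$ iff this graph has a run from $w$.

Each expansion adds at most two vertices, attached to the two ends of an edge. So flow graphs have treewidth at most 3, and the graphs of boxes and capability statements have treewidth at most 4.

### 5.1 Keeping One Copy of the Longest Test

The following lemma is a weighted form of state elimination along separators [EKSW05, GH08].

**Lemma 5.1.** *There is a constant $k$ with the following property. Let $G$ be a directed graph of treewidth at most 4 with at least one edge. Let each edge $\eta$ carry a program of length $\ell_\eta$ and a positive integer weight $m_\eta$, with total weight at most $r$. Then, for any vertices $h_1,h_2$, the union of all walks from $h_1$ to $h_2$ is defined by a program $G[h_1,h_2]$ of length at most $2^k\Lambda$, where*

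$$\Lambda=\sum_\eta \ell_\eta\,(r/m_\eta)^k .$$

*This program is built from the labels, $\mathtt{tt}?$ and $\mathtt{ff}?$ by composition, choice and star.*

*Proof.* By Kleene's theorem, choose $k$ so that the walks between two vertices of a complete digraph with loops, on at most seven vertices, have a regular expression with at most $2^{k-1}$ nodes. We use induction on $\lfloor r\rfloor$.

Assign each edge to a bag of a tree decomposition that contains its ends, and take a weighted centroid bag. Let $X$ be this bag together with $h_1$ and $h_2$, so $|X|\le7$. For each connected component of $G-X$, the edges incident with it form a subgraph $H$ of weight at most $r/2$. We ignore those without edges and regard $X$ as part of each $H$.

For $h,h'\in X$, the induction hypothesis bounds the length of $H[h,h']$ by the contribution of the edges of $H$ to $\Lambda$. Form the choice of these programs and of the labels of the edges from $h$ to $h'$, using $\mathtt{ff}?$ for an empty choice. It has length at most $2\Lambda$.

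Every walk from $h_1$ to $h_2$ splits, at its visits to $X$, into pieces described by these choices. Substituting them into the expression for the complete digraph on $X$ proves the lemma. ∎

We introduce an auxiliary connective with one occurrence of each argument:

$$\mathsf R(\chi,B,\vartheta)\equiv\exists\big(\chi?(B\,\chi?)^*\big).\vartheta .$$

**Lemma 5.2.** *There is a constant $d$ such that every input formula of length $\ell$ has an equivalent formula of length at most $\ell^d$ that may use $\mathsf R$, but has no compound capabilities, no plus and no $\Rightarrow$.*

*Proof.* We use induction on the formula, with $d>k$ sufficiently large. Atoms, constants, negations, and capabilities of atomic programs or tests are immediate. In the remaining cases the formula is a box or a capability statement, and $\ell\ge3$.

Take its graph and translate the subformulas that label its test edges. Give each such edge the original length of its subformula as weight, and give all other edges weight 1. Each syntax node outside these subformulas accounts for at most three of the other edges. Thus the total weight is at most $3\ell$. An edge of weight $m$ has a label of length at most $4m^d$.

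For a subgraph with total weight at most $r$ and all weights at most $m$, Lemma 5.1 gives programs of length at most

$$2^{k+2}\,r^{k+1}\,m^{d-k-1}.\tag{6}$$

If all weights are at most $\ell/2$, use $\forall G[\mathit{in},\mathit{out}].\mathtt{ff}$, where $G$ is the whole graph. By (6), its length is at most $2+2\cdot12^{k+1}2^{-d}\ell^d\le\ell^d$.

Otherwise, some edge $h_1\to h_2$, with translated label $\chi?$, has weight $m>\ell/2$. Let $G$ be the graph without this edge, and put $s=\ell-m$. Splitting runs at the traversals of the edge shows that the formula is equivalent to

$$\forall G[\mathit{in},\mathit{out}].\mathtt{ff}\ \land\ \forall G[\mathit{in},h_1].\neg\mathsf R\big(\chi,\ G[h_2,h_1],\ \exists G[h_2,\mathit{out}].\mathtt{tt}\big).\tag{7}$$

The graph $G$ has total weight at most $3s$, and all its weights are at most $s$. By (6), formula (7) has length at most $m^d+Ks^d$, where $K$ does not depend on $d$. Since $s<m$, we have $(m+s)^d\ge m^d+ds^d$. So it suffices to have $d\ge K$. ∎

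### 5.2 Star-Free Capabilities and Well-Founded Models

Fix a nonempty finite set $\{a_1,\dots,a_j\}$ consisting of the atomic programs of the input, with one added if there are none. Put

$$U=(a_1+\dots+a_j)^*,\qquad \delta=\forall(a_1+\dots+a_j).\mathtt{ff}.$$

A model *has exits* if $\exists U.\delta$ holds at every state. Every well-founded model, that is, every model without an infinite path of atomic transitions, has exits.

**Theorem 5.3 (Polynomial Translations).** *Let $\varphi$ be a τPDL formula without $\Rightarrow$, possibly with Kleene plus.*

1. *Suppose that $\varphi$ has no plus and that, in each of its statements $\mathcal C_\imath A$, every star of $A$ lies inside a test. Then $\varphi$ is equivalent over all models to a flat formula of polynomial length.*
2. *Over models with exits, $\varphi$ is equivalent to a flat formula of polynomial length without plus. If $\varphi$ has no capability statements, this is a PDL formula.*

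*Proof.* For 1, repeat the proof of Lemma 5.2, but translate a box by translating its immediate subformulas in place. This respects the bound $\ell^d$. The graphs of the capability statements are acyclic, so $G[h_2,h_1]$ in (7) denotes the empty relation. The occurrence of $\mathsf R$ can therefore be replaced by the conjunction of its first and third arguments, which changes only $K$.

For 2, we eliminate $\mathsf R$ from the formula given by Lemma 5.2. For a subformula $\mu=\mathsf R(\chi,B,\vartheta)$, let $\mu^0$ result from replacing every occurrence of $\mathsf R$ in $\mu$ by the conjunction of its first and third arguments. The length of $\mu^0$ is linear in that of $\mu$. From a $\delta$-state, no program of the formula reaches another state, so $\mu$ and $\mu^0$ agree there.

Put $\gamma=\delta\to\mu^0$. We claim that, over models with exits,

$$\mu\equiv\gamma\land\exists\Big(\chi?\,\big(B\,\gamma?+\vartheta?\,U\,\delta?\big)\Big)^*.\delta .\tag{8}$$

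Suppose that $\mu$ holds. Every state of a witnessing $B$-path satisfies $\mu$, and hence $\gamma$. Follow this path with the first alternative of the loop, and finish with the second.

Conversely, we use induction on the number of iterations. If there is none, then $\delta$ and $\gamma$ hold, and hence so does $\mu$. If the first iteration takes the second alternative, then $\chi\land\vartheta$ holds, and hence so does $\mu$. If it takes the first alternative, then $\chi$ holds, and the induction hypothesis gives $\mu$ at a $B$-successor. Again $\mu$ holds.

The right side of (8) uses each of $\chi$, $B$ and $\vartheta$ once outside $\gamma$, and $\gamma$ contains no $\mathsf R$. Apply (8) from the outermost occurrences inwards. Each occurrence of $\mathsf R$ adds a number of nodes linear in the lengths of $\varphi$ and of the formula from Lemma 5.2. The final length is therefore polynomial. ∎

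## 6 Conclusions and Further Work

Compound capabilities add no expressive power to τPDL, but removing them can require exponential length, and the same holds for Kleene plus in PDL. For formulas without $\Rightarrow$, the two duplications in (1) have different status. The duplication for composition can be kept polynomial, whereas that for iteration cannot. Equation (8) explains the role of the models: a reachable dead end is enough to signal that a loop has finished.

Our lower bound concerns logical equivalence and the length of syntax trees. It does not apply to representations that share subformulas, or to reductions that introduce fresh atoms and preserve only satisfiability. It is therefore consistent with the ExpTime bound of [KR19].

Three questions remain open here. First, Lemma 2.3 fails for Kleene plus, and we do not know whether compound capabilities can be removed at polynomial cost when the target language has plus. Second, our proof does not cover a target language with converse or with the backwards possibility operator. Third, we do not know whether Theorem 5.3 extends to formulas with precondition-effect terms.
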